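# A Threshold Law for Higher-Order Responsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** If harm is avoidable in a sequential decision-making mechanism, then iterating "responsibility for the gap" eventually closes the responsibility gap. The number of iterations, or order, can be as large as the number $n$ of agents. This paper asks how far a designer can lower the order when a monotone voting rule prescribes which groups can force the harm. Each agent acts once, sees the earlier actions, and has at most $m\ge2$ options besides a harmless abstention.

The main result is that every rule has an explicit critical margin. If groups may be asked to exceed the rule by this margin plus $\varepsilon n$ members, then order $O(\varepsilon^{-2}\log m)$ is achievable. If they may be asked for at most this margin minus $\varepsilon n$, then every mechanism has order $\Omega(\varepsilon^2n)$. With no margin at all, a fixed quota $\delta$ admits bounded order if $\delta>1/m$ and requires linear order if $\delta<1/m$. Also with no margin, for fixed $m$ and $\nu$, the rules with at most $\nu$ disjoint authorised groups all admit sublinear order if and only if $m>\nu$.

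## 1. Introduction

When a committee of people and machines approves something harmful, we want to name a member who answers for it. Whether we can depends on the procedure that the committee follows. Its designer can rarely hand the decision to a single member, because a charter usually says which groups are entitled to have their way. This paper studies how much accountability can be achieved within such a charter.

### Order of a Mechanism

Consider a variation on the river example of Halpern (2016). Factories A, B, and C share a waste pond. They vote openly, in this order, on releasing it into a river. If at least two say yes, then the pond is released and the fish die.

An agent is *counterfactually responsible* for the harm if the harm happens and, at her turn, she had an action that guaranteed its absence. This is a common reading of the principle of alternative possibilities (Frankfurt 1969). Suppose that all three factories say yes. None of them could have guaranteed the survival of the fish, so this outcome lies in the *responsibility gap*. However, if A had said no, then B would have been able to save the fish. Thus, A could have prevented the gap, which makes A *second-order responsible*. Responsibility for the absence of a second-order responsible agent is of third order, and so on.

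By the *order* of a mechanism we mean the least $d$ such that somebody is responsible at an order of at most $d$ whenever harm happens. Our ballot has order 2. Jiang and Naumov (2025a) prove that, if harm is avoidable, then the order never exceeds the number $n$ of agents. Ordinary ballots come close to this bound: if $k$ yes votes release the pond, then the order is $n-k+1$. In a majority vote of 1001 factories, the only available accusation may contain 500 nested "failures to ensure that someone is responsible". A designer would like an order that does not grow with $n$.

### Same Power, Lower Order

Let us change the procedure. Factory A now chooses whether B or C makes the decision. As before, any two factories together can force either outcome, and no factory can do so alone. Yet the new mechanism has order 1, because the chosen factory could always have saved the fish.

The same can be done for any odd $n$, still with one yes/no vote per factory. Give each factory a token, and call the last factory that holds any tokens the *candidate*. In turn, each factory either passes its token to the candidate or discards it together with one of the candidate's tokens. When a single holder remains, that holder decides. We verify in the appendix that exactly the majorities can force the release. Thus, the order falls from $(n+1)/2$ to 1, and no group gains or loses power.

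### One-Third Rule

Next, suppose that the charter entitles any third of the factories to have the pond released. Here no such procedure exists. We prove that *every* sequential mechanism with one yes/no vote per factory and this distribution of power has order at least $0.08n$.

Now give each factory four options and the right to abstain. Then order at most 119 is achievable, however large $n$ is. Each factory is assigned a codeword of length $n$ over the four options. A group that wants the release nominates its last member, and each member casts her own letter of the nominee's codeword. The pond is released if some nominee, with her own consent, collects matching letters from a third of the factories. For a good code, no sequence of votes matches many codewords this well. Hence, only a few nominees ever get the chance to consent, and this keeps the order low.

### First Result

What separates the two cases is the power of a *random group* that includes each agent independently with probability $1/m$, where $m$ is the number of options. For large $n$, a random half of the factories almost always meets the one-third quota, and a random quarter almost never does. Theorem 1 bounds the best achievable order from both sides in terms of the probability that the random group is authorised. It applies to any monotone rule and any fixed order of moves.

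For arbitrary rules, these bounds meet in a threshold. The *surplus* of a group is the least number of members who must leave to make it unauthorised. A mechanism implements a rule *with margin* $t$ if only authorised groups can force the harm and all groups with surplus above $t$ can. Let $\rho$ be the expected surplus of the random group. **In Theorem 2, we show, for every monotone rule and every $m\ge2$, that margin $\rho+\varepsilon n$ allows order at most $\ln(2m)/(2\varepsilon^2)$, while any margin of at most $\rho-\varepsilon n$ requires order at least $2(m-1)\varepsilon^2n$.** In both directions, a harmless abstention is permitted and is not counted among the $m$ options.

Our notion of implementation concerns what groups can guarantee. It does not require the mechanism to be anonymous or to reproduce the outcome of uncoordinated sincere voting.

### Second Result

A charter may leave no room for a margin. Suppose that it has at most $\nu$ pairwise disjoint authorised groups. For example, $\nu=1$ for any rule under which a group and its complement are never both authorised. **In Theorem 3, we show that, for fixed $m\ge2$ and $\nu$, all such rules can be implemented exactly with order $o(n)$ if and only if $m>\nu$.** With $O(\log n)$ options, the order can be reduced to $O(n^{2/3}\log n)$. Bounded order is out of reach in general: even for $\nu=1$, some rules require order $\Omega(\sqrt n/m)$.

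### Responsibility and Design in the Literature

The hierarchy of gaps is due to Shi (2024), who shows that it terminates in finite extensive form games. Jiang and Naumov (2025a) obtain the bound $n$ for agents who act once, and they determine the complexity of checking a given mechanism. Jiang and Naumov (2025b) name the design of accountable mechanisms as an open direction. Braham and van Hees (2018) and Naumov and Tao (2025) connect the absence of a first-order gap with forms of dictatorship. The token mechanism is an "elected dictatorship" in the sense of the latter work. Mohsen and Naumov (2026) redesign mechanisms by reassigning decisions to agents, which may change the power of groups. We keep that power as a constraint, as in the theory of effectivity functions (Moulin and Peleg 1982), and bound the number of actions.

Several of our tools come from elsewhere. The token mechanism adapts the majority algorithm of Boyer and Moore (1991), which also has counterparts in "knights and spies" puzzles (Wildon 2010). Control of a sequence by a limited number of interventions was studied by Lichtenstein, Linial, and Saks (1989). Mohsen and Naumov (2026) use a recursion like our equation (1), with harm and safety exchanged. For two actions, the averaging step in Lemma 3 amounts to the order-shattering identity of Anstee, Rónyai, and Sali (2002). Lemma 6 is the random coding argument for list decoding (Elias 1991), with a voting rule in place of a distance bound. Lemmas 7 and 8 are in the spirit of junta approximation (Dinur and Friedgut 2009) and spread approximation (Kupavskii and Zakharov 2024).

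## 2. Formal Setting

The agents are the elements of $[n]=\{1,\dots,n\}$, where $n\ge1$. They act in increasing order and observe all earlier actions. A *group* is any subset of $[n]$. Throughout the paper, $m\ge2$ is an integer.

**Definition 1.** A *mechanism* consists of finite nonempty action sets $A_1,\dots,A_n$ and a *deontic constraint* $\gamma\subseteq A_1\times\dots\times A_n$.

Elements of the product are *profiles*. A profile is *acceptable* if it belongs to $\gamma$ and *harmful* otherwise. A *history* is a prefix of a profile. We write $\epsilon$ for the empty history and $ha$ for history $h$ followed by action $a$. Jiang and Naumov (2025a) encode actions by tuples of Boolean variables. Any finite action set can be encoded in this way by letting several tuples denote the same action.

**Definition 2.** Let $G_0$ be the set of harmful profiles. For $d\ge1$, agent $i$ is *$d$-order responsible* under profile $s$ if

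1. $s\in G_{d-1}$, and
2. there is $a\in A_i$ such that no profile extending $(s_1,\dots,s_{i-1},a)$ belongs to $G_{d-1}$.

The gap $G_d$ consists of the profiles in $G_{d-1}$ under which nobody is $d$-order responsible. The *order* of the mechanism is the least $d$ such that $G_d=\varnothing$, or $\infty$ if there is none.

Thus, the order is at most $d$ exactly when the mechanism is $d$-gap-free in the sense of Jiang and Naumov (2025a). Next, we specify the groups that have a joint strategy to bring about harm.

**Definition 3.** For a profile $s$, family $\mathrm{Force}(s)$ contains all groups if $s$ is harmful and is empty otherwise. For a history $h$ at which agent $i$ moves, $C\in\mathrm{Force}(h)$ if

1. $i\in C$ and $C\in\mathrm{Force}(ha)$ for some $a\in A_i$, or
2. $i\notin C$ and $C\in\mathrm{Force}(ha)$ for all $a\in A_i$.

Whether $C\in\mathrm{Force}(h)$ depends only on the members of $C$ who have not yet moved. By backward induction, $C\notin\mathrm{Force}(h)$ exactly when the complement of $C$ can guarantee an acceptable profile. Hence, $\mathrm{Force}(\epsilon)$ also determines which groups can prevent the harm from the outset.

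**Definition 4.** An action of an agent is an *abstention* if substituting it for her action in an acceptable profile always gives an acceptable profile. A mechanism *has $m$ options* if each agent either has at most $m$ actions, or has a designated abstention and $m$ further actions. The actions other than a designated abstention are her *options*.

In particular, any mechanism with at most $b\ge1$ Boolean variables per agent has $2^b$ options.

**Definition 5.** A *rule* is a family $\mathcal P$ of groups that is closed under supersets and does not contain $\varnothing$. The *surplus* of a group $C$ is
$$\sigma(C)=\min\{|D| : C\setminus D\notin\mathcal P\}.$$
For $t\ge0$, let $\mathcal P_t=\{C:\sigma(C)>t\}$. A mechanism *implements $\mathcal P$ with margin $t$* if
$$\mathcal P_t\subseteq\mathrm{Force}(\epsilon)\subseteq\mathcal P.$$
By $\mathrm{Ord}_m(\mathcal P,t)$ we denote the least order of such a mechanism with $m$ options.

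Note that $\sigma(C)\le\sigma(C\cup\{i\})\le\sigma(C)+1$. Thus, each $\mathcal P_t$ is a rule, possibly an empty one. Since $\mathcal P_0=\mathcal P$, margin 0 means exact implementation. We write $\mathrm{Ord}_m(\mathcal P)$ for $\mathrm{Ord}_m(\mathcal P,0)$. This value does not increase with $m$.

**Definition 6.** The random group $X_p$ includes each agent independently with probability $p$. Let $X=X_{1/m}$ and $\mu(\mathcal P)=\Pr[X\in\mathcal P]$. The *critical margin* of a rule is
$$\rho_m(\mathcal P)=\mathbb E\,\sigma(X).$$

To work with the order, we use a game whose players are named after those of Jiang and Naumov (2025a). Before each agent moves, *Moralist* may pay one coin and choose this agent's action. If she does not pay, then *Devil* chooses it. Moralist wins if the resulting profile is acceptable.

Let $\mathrm{cost}(h)$ be the least number of coins with which she can guarantee a win from $h$. It is $0$ at acceptable profiles and $\infty$ at harmful ones. At all other histories,
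$$\mathrm{cost}(h)=\min\Big\{\max_a\mathrm{cost}(ha),\;1+\min_a\mathrm{cost}(ha)\Big\}.\tag{1}$$

**Lemma 1.** *The order of a mechanism is equal to $\mathrm{cost}(\epsilon)$.*

We prove this lemma in the appendix. As an illustration, if $k$ yes votes cause the harm, then Moralist has to buy $n-k+1$ no votes. This is the order claimed in the introduction.

## 3. First Result

This section leads to the threshold law, Theorem 2. We begin with the lower bound, which applies to all mechanisms.

**Lemma 2.** *If $0$ is an abstention of the agent who moves at $h$, then $\mathrm{Force}(h0)\subseteq\mathrm{Force}(ha)$ for each of her actions $a$.*

*Proof.* We show that $\mathrm{Force}(h0g)\subseteq\mathrm{Force}(hag)$ for every continuation $g$, by backward induction on $g$. If $h0g$ is a harmful profile, then so is $hag$ by Definition 4. This gives the base case. Both clauses of Definition 3 preserve inclusions, which gives the induction step. $\Box$

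**Lemma 3.** *If a mechanism with $m$ options has finite order $d$, then*
$$\Pr[X\notin\mathrm{Force}(\epsilon)]\ge(1-1/m)^d.$$

*Proof.* Let $\beta=1-1/m$ and $q(h)=\Pr[X\notin\mathrm{Force}(h)]$. Consider a history $h$ at which agent $i$ moves. List all her options as $a_1,\dots,a_m$, with repetitions if necessary.

**Claim 1.** *$q(h)\ge\beta\,q(ha)$ for each action $a\in A_i$.*

*Proof of Claim.* The events $i\notin X$ and $X\notin\mathrm{Force}(ha)$ are independent. Together, they imply $X\notin\mathrm{Force}(h)$. $\boxtimes$

**Claim 2.** *$q(h)\ge\frac1m\sum_{j\le m}q(ha_j)$.*

*Proof of Claim.* Let $N$ be the number of indices $j$ such that $X\notin\mathrm{Force}(ha_j)$. It is determined by $X\setminus\{i\}$.

If $N=m$, then $X\notin\mathrm{Force}(ha)$ for every option $a$. By Lemma 2, the same holds for the designated abstention, if there is one. Hence, $X\notin\mathrm{Force}(h)$ whether or not $i\in X$.

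If $1\le N<m$, then $X\notin\mathrm{Force}(h)$ whenever $i\notin X$. The latter event has probability $\beta\ge N/m$.

Thus, for every value of $N$,
$$\Pr\big[X\notin\mathrm{Force}(h)\;\big|\;X\setminus\{i\}\big]\ge N/m.$$
Taking expectations proves the claim. $\boxtimes$

We now show by backward induction that $q(h)\ge\beta^{\mathrm{cost}(h)}$, where $\beta^\infty=0$. Both sides are 1 at acceptable profiles and 0 at harmful ones. At any other history, equation (1) leaves two cases. If $\mathrm{cost}(h)=1+\mathrm{cost}(ha)$ for some $a$, then the inequality follows from Claim 1 and the induction hypothesis. If $\mathrm{cost}(h)=\max_a\mathrm{cost}(ha)$, then $q(ha_j)\ge\beta^{\mathrm{cost}(h)}$ for each $j$, and it follows from Claim 2. To finish, take $h=\epsilon$ and apply Lemma 1. $\Box$

We turn to the construction. A *code* is a sequence $c=(c_1,\dots,c_n)$ of words in $[m]^n$, one for each agent. For a word $w\in\{0,1,\dots,m\}^n$, the *supporters* of agent $\ell$ form the group
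$$S_\ell(w)=\{i\in[n]: w_i=c_\ell(i)\}.$$

**Definition 7.** For a rule $\mathcal P$ and a code $c$, mechanism $M(\mathcal P,c)$ gives each agent the actions $0,1,\dots,m$. A profile $s$ is harmful if there is an agent $\ell$ such that
$$\ell\in S_\ell(s)\quad\text{and}\quad S_\ell(s)\cap[\ell]\in\mathcal P.\tag{2}$$

Informally, $\ell$ is the nominee. The first condition says that she consents. The second says that the supporters she has collected by then form an authorised group.

**Lemma 4.** *Mechanism $M(\mathcal P,c)$ has $m$ options, and $\mathrm{Force}(\epsilon)=\mathcal P$.*

*Proof.* Replacing an action with 0 can only shrink the groups $S_\ell(s)$. Since $\mathcal P$ is closed under supersets, this cannot make condition (2) true. Thus, 0 is an abstention.

If $C\in\mathcal P$, then $C$ is nonempty. Let $\ell=\max C$, and let each $i\in C$ play $c_\ell(i)$. Then condition (2) holds whatever the others do.

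If $C\notin\mathcal P$, let all agents outside $C$ abstain. Then $S_\ell(s)\subseteq C$ for every $\ell$, so condition (2) fails whatever the members of $C$ do. $\Box$

For any group $Z$, define the rule
$$\mathcal P^Z=\{C: C\setminus Z\in\mathcal P\}.$$
This section uses only $Z=\varnothing$. The general case is needed in Section 4.

**Lemma 5.** *Suppose that, for each $w\in[m]^n$, at most $L$ agents $\ell$ satisfy $S_\ell(w)\in\mathcal P^Z$. Then $M(\mathcal P,c)$ has order at most $|Z|+L$.*

*Proof.* When agent $\ell$ is about to move, Moralist knows the group
$$C_\ell=\{\ell\}\cup\{i<\ell: s_i=c_\ell(i)\}.$$
Let her pay for $\ell$ to abstain exactly when $\ell\in Z$ or $C_\ell\in\mathcal P$. Consider any resulting profile $s$. If an agent $\ell$ satisfied condition (2), then $C_\ell\in\mathcal P$. Hence, $s_\ell=0$, contrary to $\ell\in S_\ell(s)$. Thus, $s$ is acceptable.

Moralist has spent $|Z|+|T|$ coins, where $T=\{\ell\notin Z: C_\ell\in\mathcal P\}$. Define $w\in[m]^n$ by $w_i=s_i$ if $s_i\ne0$ and $w_i=c_i(i)$ otherwise. For each $\ell\in T$, we have $C_\ell\subseteq S_\ell(w)$. Also, $C_\ell$ is disjoint from $Z$, because $\ell\notin Z$ and all members of $Z$ abstained. Hence, $S_\ell(w)\in\mathcal P^Z$ for each $\ell\in T$. Therefore, $|T|\le L$, and Lemma 1 gives the bound. $\Box$

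Note that $\mu(\mathcal P)<1$ for every rule, because $X$ can be empty. Below, a fraction with denominator $\ln(1/0)$ is read as 0.

**Lemma 6.** *For every rule $\mathcal P$ and every group $Z$,*
$$\mathrm{Ord}_m(\mathcal P)\le|Z|+\frac{n\ln(2m)}{\ln\big(1/\mu(\mathcal P^Z)\big)}.$$

*Proof.* Let $\alpha=\mu(\mathcal P^Z)$. If $\alpha=0$, then $\mathcal P^Z$ is empty, and Lemmas 4 and 5 apply to any code with $L=0$.

Otherwise, let $k=\lceil n\ln(2m)/\ln(1/\alpha)\rceil$. Choose all letters of the code independently and uniformly from $[m]$. For a fixed word $w\in[m]^n$, the groups $S_1(w),\dots,S_n(w)$ are independent copies of $X$. Thus, the probability that, for some $w$, at least $k$ of them belong to $\mathcal P^Z$ is at most
$$m^n\binom nk\alpha^k<(2m)^n\alpha^k\le1.$$
Hence, some code satisfies the assumption of Lemma 5 with $L=k-1$. The statement follows from Lemmas 4 and 5. $\Box$

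Lemma 3 and Lemma 6 with $Z=\varnothing$ give the following bounds.

**Theorem 1.** *For every rule $\mathcal P$ on $n$ agents and every $m\ge2$,*
$$\frac{\ln\big(1/(1-\mu(\mathcal P))\big)}{\ln\big(m/(m-1)\big)}\;\le\;\mathrm{Ord}_m(\mathcal P)\;\le\;\frac{n\ln(2m)}{\ln\big(1/\mu(\mathcal P)\big)}.$$

For majority with odd $n$ and $m=2$, the lower bound is 1, which the token mechanism attains.

**Corollary 1.** *Let $0<\delta<1$, let $\mathcal P=\{C:|C|\ge\delta n\}$, and let*
$$\kappa=\delta\ln(m\delta)+(1-\delta)\ln\frac{m(1-\delta)}{m-1}.$$

1. *If $\delta>1/m$, then $\mathrm{Ord}_m(\mathcal P)\le\ln(2m)/\kappa$.*
2. *If $\delta<1/m$, then $\mathrm{Ord}_m(\mathcal P)\ge\kappa n/\ln\big(m/(m-1)\big)$.*

*Proof.* The number $\kappa$ is the relative entropy of $\delta$ with respect to $1/m$, so it is positive in both cases. By the Chernoff–Hoeffding bound (Hoeffding 1963), $\mu(\mathcal P)\le e^{-\kappa n}$ in the first case and $1-\mu(\mathcal P)\le e^{-\kappa n}$ in the second. Apply Theorem 1. $\Box$

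Take $\delta=1/3$. For $m=2$, we have $\kappa>0.0566$, so the order exceeds $0.08n$. For $m=4$, we have $\kappa>0.01737$, so order at most 119 is achievable.

To handle arbitrary rules, we use the bounded differences inequality (McDiarmid 1989). Suppose that a function $f$ of $n$ independent random variables changes by at most 1 when one variable changes. Then, for each $u>0$, each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $e^{-2u^2/n}$.

**Theorem 2.** *For every rule $\mathcal P$ on $n$ agents, every $m\ge2$, every $\varepsilon>0$, and every margin $t\ge0$,*

1. *if $t\ge\rho_m(\mathcal P)+\varepsilon n$, then $\mathrm{Ord}_m(\mathcal P,t)\le\dfrac{\ln(2m)}{2\varepsilon^2}$,*
2. *if $t\le\rho_m(\mathcal P)-\varepsilon n$, then $\mathrm{Ord}_m(\mathcal P,t)\ge2(m-1)\varepsilon^2n$.*

*Proof.* The bounded differences inequality applies to $\sigma(X)$.

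In the first case, $\mu(\mathcal P_t)=\Pr[\sigma(X)>t]\le e^{-2\varepsilon^2n}$. Any exact implementation of $\mathcal P_t$ implements $\mathcal P$ with margin $t$. Thus, the bound follows from Theorem 1 applied to $\mathcal P_t$.

In the second case, consider any mechanism with $m$ options and finite order $d$ that implements $\mathcal P$ with margin $t$. Since $\mathcal P_t\subseteq\mathrm{Force}(\epsilon)$, Lemma 3 implies
$$(1-1/m)^d\le\Pr[\sigma(X)\le t]\le e^{-2\varepsilon^2n}.$$
Therefore, $d\ge2(m-1)\varepsilon^2n$, because $\ln\big(m/(m-1)\big)\le1/(m-1)$. $\Box$

## 4. Second Result

We now consider exact implementation of arbitrary rules, working towards Theorem 3. Fix an integer $\nu\ge1$. A *$\nu$-rule* is a rule that does not contain $\nu+1$ pairwise disjoint groups. In this section, the constants hidden in asymptotic notation depend only on $\nu$.

By Lemma 6, an upper bound follows once we find a small group $Z$ for which $\mu(\mathcal P^Z)$ is small. We use two published results. In both, $n\ge2$ and $\mathcal F$ is a family of groups closed under supersets.

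**Fact 1** (Bourgain, Kahn, Kalai, Katznelson, and Linial 1992). *There is an absolute constant $c_0>0$ such that, if $0<p<1$ and $\alpha=\Pr[X_p\in\mathcal F]$, then some agent $i$ satisfies*
$$\Pr\big[X_p\cup\{i\}\in\mathcal F\text{ and }X_p\setminus\{i\}\notin\mathcal F\big]\ge c_0\,\alpha(1-\alpha)\frac{\ln n}{n}.$$

**Fact 2** (Frankston, Kahn, Narayanan, and Park 2021). *There is an absolute constant $K\ge1$ with the following property. Suppose that a random member $Y$ of $\mathcal F$, with any distribution, satisfies $\Pr[T\subseteq Y]\le\theta^{|T|}$ for every group $T$. Then $\Pr[X_p\in\mathcal F]\ge1/2$ whenever $K\theta\ln n\le p\le1$.*

**Lemma 7.** *If $\mathcal P$ is a $\nu$-rule and $m=\nu+1$, then $\mathrm{Ord}_m(\mathcal P)=O(n/\sqrt{\log n})$.*

*Proof.* Assign each agent independently and uniformly to one of $m$ parts. Each part is distributed as $X$, and at most $m-1$ parts belong to $\mathcal P$. Thus, $\mu(\mathcal P^Z)\le\mu(\mathcal P)\le1-1/m$ for every $Z$.

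Suppose that $\alpha=\mu(\mathcal P^Z)>0$. Let $i$ be the agent given by Fact 1 for $\mathcal F=\mathcal P^Z$ and $p=1/m$. Group $X$ belongs to $\mathcal P^Z$ but not to $\mathcal P^{Z\cup\{i\}}$ exactly when $i\in X$ and the event in Fact 1 occurs. These two events are independent. Since $1-\alpha\ge1/m$,
$$\mu\big(\mathcal P^{Z\cup\{i\}}\big)\le\alpha\Big(1-\frac{c_0\ln n}{m^2n}\Big).$$
Start from $Z=\varnothing$ and repeat this step $\lceil n/\sqrt{\ln n}\rceil$ times, stopping early if the probability becomes 0. The resulting group satisfies
$$\mu(\mathcal P^Z)\le\exp\big(-c_0\sqrt{\ln n}/m^2\big).$$
The statement follows from Lemma 6. $\Box$

With logarithmically many options, a much smaller group $Z$ is enough.

**Lemma 8.** *If $\mathcal P$ is a $\nu$-rule and $m=\lceil2K(\nu+1)^2\ln n\rceil$, then $\mathrm{Ord}_m(\mathcal P)=O(n^{2/3}\log n)$.*

*Proof.* Let $k=\nu+1$ and $r=\lceil n^{1/3}\rceil$. We say that a group $B$ *survives* a group $Z$ if
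$$\Pr\big[(B\cup X_{1/k})\setminus Z\in\mathcal P\big]>1-1/k.$$
A group that does not survive $Z$ does not survive any superset of $Z$.

**Claim 3.** *Among any groups $B_1,\dots,B_k$, some $B_j$ does not survive $Z_j=\bigcup_{i\ne j}B_i$.*

*Proof of Claim.* Assign each agent independently and uniformly to one of the parts $Y_1,\dots,Y_k$. The $k$ groups $(B_j\cup Y_j)\setminus Z_j$ are pairwise disjoint. Indeed, a common member of the $i$-th and the $j$-th lies in neither $B_i$ nor $B_j$, so it would lie in $Y_i\cap Y_j$. Hence, at least one of these groups is always outside $\mathcal P$. Thus, for some $j$, the $j$-th group is outside $\mathcal P$ with probability at least $1/k$. $\boxtimes$

**Claim 4.** *There is a group $Z$ of size $O(r^2\log n)$ that no group of size at most $r$ survives.*

*Proof of Claim.* Let $\mathcal B$ be any nonempty family of groups of size at most $r$. Draw $B_1,\dots,B_k$ from $\mathcal B$ independently and uniformly. By Claim 3 and symmetry, $B_k$ fails to survive $B_1\cup\dots\cup B_{k-1}$ with probability at least $1/k$. Hence, there is a group of size at most $\nu r$ that at least a $1/k$ fraction of $\mathcal B$ does not survive.

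Start with $Z=\varnothing$ and with $\mathcal B$ containing all groups of size at most $r$, so that $|\mathcal B|\le(n+1)^r$. Repeatedly add to $Z$ a group chosen as above, and delete from $\mathcal B$ the groups that do not survive it. After at most $kr\ln(n+1)+1$ rounds, $\mathcal B$ is empty. $\boxtimes$

**Claim 5.** *For this group $Z$, we have $\mu(\mathcal P^Z)\le2^{-r}$.*

*Proof of Claim.* Suppose otherwise, and let $X'$ be $X$ conditioned on $X\in\mathcal P^Z$. Choose a group $B$ that maximises $\Pr[B\subseteq X']\,(m/2)^{|B|}$. Comparing $B$ with the empty group gives
$$(2/m)^{|B|}\le\Pr[B\subseteq X']\le2^rm^{-|B|}.$$
Thus, $|B|\le r$.

Let $Y$ be $X'\setminus B$ conditioned on $B\subseteq X'$. It always belongs to the family
$$\mathcal F=\{C:(B\cup C)\setminus Z\in\mathcal P\}.$$
If $T$ is disjoint from $B$, then comparing $B$ with $B\cup T$ gives $\Pr[T\subseteq Y]\le(2/m)^{|T|}$. For any other $T$, this probability is 0. By the choice of $m$, Fact 2 applies with $\theta=2/m$ and $p=1/k^2$. Hence, $\Pr[X_{1/k^2}\in\mathcal F]\ge1/2$.

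A union of $k$ independent copies of $X_{1/k^2}$ includes each agent independently with probability at most $1/k$. Since $\mathcal F$ is closed under supersets,
$$\Pr[X_{1/k}\in\mathcal F]\ge1-2^{-k}>1-1/k.$$
Thus, $B$ survives $Z$, which contradicts Claim 4. $\boxtimes$

By Lemma 6 and Claims 4 and 5,
$$\mathrm{Ord}_m(\mathcal P)\le O(r^2\log n)+\frac{n\ln(2m)}{r\ln2}=O(n^{2/3}\log n).\qquad\Box$$

The next lemma shows that neither of these bounds can be replaced with a constant.

**Lemma 9.** *If $q$ is a prime and $n\ge q^2+q+1$, then there is a 1-rule $\mathcal P$ such that $\mathrm{Ord}_m(\mathcal P)\ge(q+1)/(m+1)$ for every $m\ge2$.*

*Proof.* Identify the first $q^2+q+1$ agents with the points of the projective plane over the field with $q$ elements. Each point lies on $q+1$ lines, and any two lines share exactly one point. Thus, the groups that contain a line form a 1-rule $\mathcal P$.

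Consider an exact implementation of $\mathcal P$ with $m$ options and order $d$. We may assume that $d\le q$. By Lemma 1, Moralist has a winning strategy that uses at most $d$ coins. Let $i\le d+1$ be the first agent whose move this strategy leaves to Devil, and let $h$ be the history at that moment.

At least $q+1-d$ lines through $i$ contain no earlier agent. By Definition 3, each of them belongs to $\mathrm{Force}(h)$. Hence, by Definition 3 and Lemma 2, each belongs to $\mathrm{Force}(ha)$ for some option $a$. Let Devil play an option that works for at least $(q+1-d)/m$ of these lines.

Every later agent lies on at most one of the selected lines. Thus, Devil can follow the forcing strategies of all of them at once. To win, Moralist must pay for a later agent on each selected line. Therefore, $d\ge(q+1-d)/m$, which is the required inequality. $\Box$

Let $W(n,m,\nu)$ be the largest value of $\mathrm{Ord}_m(\mathcal P)$ over all $\nu$-rules on $n$ agents.

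**Theorem 3.** *For each fixed $\nu\ge1$, as $n\to\infty$,*

1. *if $2\le m\le\nu$, then $W(n,m,\nu)=\Theta(n)$,*
2. *if $m>\nu$, then $W(n,m,\nu)=O(n/\sqrt{\log n})$,*
3. *if $m\ge2K(\nu+1)^2\ln n$, then $W(n,m,\nu)=O(n^{2/3}\log n)$,*
4. *for every $m\ge2$, $W(n,m,\nu)=\Omega(\sqrt n/m)$.*

*Proof.* For item 1, fix $\delta$ strictly between $1/(\nu+1)$ and $1/\nu$. The groups of size at least $\delta n$ form a $\nu$-rule, and $\delta<1/m$. Thus, Corollary 1 gives the lower bound. Lemma 6 with $Z=[n]$ gives the upper bound $n$.

Items 2 and 3 follow from Lemmas 7 and 8, because $\mathrm{Ord}_m$ does not increase with $m$.

For item 4 and large $n$, Bertrand's postulate provides a prime $q\ge\sqrt n/4$ such that $q^2+q+1\le n$. Every 1-rule is a $\nu$-rule, so Lemma 9 applies. $\Box$

## 5. Conclusion

For agents who act once, in public, and with $m\ge2$ options besides a harmless abstention, the achievable order of responsibility is governed by a random group of density $1/m$. For every monotone rule, the expected surplus of this group is the margin that separates bounded order from linear order, up to $\varepsilon n$ on either side. Without a margin, quota rules change behaviour at $\delta=1/m$, and $\nu+1$ options suffice for sublinear order under all $\nu$-rules, while no $m$ with $2\le m\le\nu$ does.

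We have not determined the order inside the critical window, or the exact growth of $W(n,m,\nu)$ for $m>\nu$. We also do not know whether the upper bound in Theorem 2 remains true when the abstention is counted among the $m$ options.

## Technical Appendix

**Lemma 1.** *The order of a mechanism is equal to $\mathrm{cost}(\epsilon)$.*

*Proof.* Call a history *$d$-secure* if one of its prefixes, possibly the history itself, has cost at most $d$.

**Claim 6.** *A history is $d$-secure if and only if all profiles extending it are $d$-secure.*

*Proof of Claim.* The "only if" part is immediate. For the converse, equation (1) implies that $\mathrm{cost}(h)\le\max_a\mathrm{cost}(ha)$. Thus, a history that is not $d$-secure can be extended, one action at a time, to a profile that is not $d$-secure. $\boxtimes$

**Claim 7.** *A profile $s$ is outside $G_d$ if and only if it is $d$-secure.*

*Proof of Claim.* We use induction on $d$. By equation (1), all extensions of a history of cost 0 have cost 0. Hence, the 0-secure profiles are exactly the acceptable ones.

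Let $d\ge1$. By Definition 2, the induction hypothesis, and Claim 6, we have $s\notin G_d$ if and only if

1. $s$ is $(d-1)$-secure, or
2. $ha$ is $(d-1)$-secure for some proper prefix $h$ of $s$ and some action $a$.

In the first case, $s$ is $d$-secure. In the second case, either $h$ is $(d-1)$-secure, or $\mathrm{cost}(ha)\le d-1$ and so $\mathrm{cost}(h)\le d$ by equation (1). Again, $s$ is $d$-secure.

Conversely, suppose that $s$ is $d$-secure, and let $h$ be its longest prefix of cost at most $d$. If $h=s$, then $s$ is acceptable and item 1 holds. Otherwise, the next prefix of $s$ has cost above $d$, so $\max_a\mathrm{cost}(ha)>d$. Then equation (1) gives an action $a$ such that $\mathrm{cost}(ha)\le d-1$, and item 2 holds. $\boxtimes$

By Claims 6 and 7, $G_d=\varnothing$ if and only if the empty history is $d$-secure, that is, $\mathrm{cost}(\epsilon)\le d$. $\Box$

**Proposition 1.** *For odd $n$, there is a mechanism of order 1 with two actions per agent such that $\mathrm{Force}(\epsilon)=\{C:|C|>n/2\}$.*

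*Proof.* Each agent starts with one token. At the turn of agent $i$, if no decision has been made, let $j$ be the last agent who holds tokens.

- If $j>i$, then "yes" passes the token of $i$ to $j$, and "no" discards it together with one token of $j$.
- If $j=i$, then agent $i$ decides: the profile is harmful exactly when she says "yes". All later actions are ignored.

By induction, at each turn up to the decision, the total number of tokens is odd, the holders are exactly $i,\dots,j$, and every holder other than $j$ has one token. Thus, the moves are well defined, and some agent eventually decides. She is first-order responsible whenever the profile is harmful, so the order is 1.

Let $|C|>n/2$. Define the *lead* as the number of tokens held in $C$ minus the number held outside $C$. It is initially positive. Until the decision, let each member of $C$ say "yes" exactly when $j\in C$. Such a move leaves the lead unchanged. A move by a non-member leaves it unchanged or raises it by 2. Hence, the lead stays positive, and the deciding agent belongs to $C$.

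Therefore, every majority can force either outcome. A minority cannot force the harm, because its complement is a majority and can prevent it. $\Box$
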